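# Instance-Optimal Differentially Private Federated Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract—** This article determines, up to a universal constant, the best accuracy of federated TD(λ) learning when the entire cost stream of every agent is protected by concentrated differential privacy. For each Markov chain, feature matrix, weight vector, list of privacy budgets in $(0,1]$ and pattern of trust, a semidefinite program defines a number $V$. No private protocol has root-mean-square error below $V/7$ for all cost functions, however long it runs and even if it knows the transition matrix. A model-free algorithm has error at most $2V$ after an explicit finite time. We also evaluate the largest possible $V$ within a factor of two.

**Index Terms—** TD learning, federated learning, differential privacy, minimax lower bounds

## 1 Introduction

Temporal difference (TD) learning [2], [3] estimates the value of a policy from one trajectory. In its federated form, $N$ workers observe the same states but receive their own costs, and they evaluate a weighted combination of these costs. The states are public. The costs are sensitive, and the exchanged parameters can reveal them.

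Zeng, Lin, Yang and Liu [1] introduced a private algorithm for this problem. A trusted master adds Gaussian noise to each of $T$ broadcasts, and the moments accountant [4] tracks the privacy loss. Their Theorem 3 requires a noise variance that grows linearly in $T$, so a longer run makes every broadcast noisier. Their utility bound does not improve with $N$, and their finite-time theorem concerns only the non-private algorithm. The error that privacy actually requires was left undetermined.

We determine this error for every instance. Our contributions are the following.

- We characterize the minimax error within a factor of 7 (Theorem 1 and Corollary 1). This covers every $N$, arbitrary weights, individual budgets and fully interactive protocols, with or without a trusted master. When the transition matrix is known, the characterization holds at every time and on every trajectory.
- We give a model-free algorithm with a finite-time bound whose error comes within a factor of 14 of the optimum (Theorem 2). For $\lambda=0$, a constant factor is reached in a time that does not depend on the number of states.
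- We evaluate the worst instance (Theorem 3). With a trusted master, equal weights, budget $\rho$, $K$ features and second singular value at most $\mu$, its optimal mean squared error has order
$$\frac{\min\{1,1/(N^2\rho)\}}{(1-\gamma)^2}+\frac{\min\{1,K/(N^2\rho)\}}{(1-\gamma\mu)^2}.$$

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 proves the characterization, Section 5 analyzes the algorithm, Section 6 evaluates the bound, and Section 7 concludes.

## 2 Related Works

Finite-time bounds without privacy are known for distributed TD(λ) [6], Markovian linear stochastic approximation [7] and heterogeneous federated variants [8], [9]. Private policy evaluation in [10], [11] protects sampled trajectories or transitions. Reward functions are protected in [12] by functional noise and in [13] by perturbing reward vectors. These works do not determine the optimal error in the model of [1].

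The closest optimality results concern private linear queries. For arbitrary sample sizes, the characterizations in [14], [15] lose polylogarithmic factors or powers of the accuracy. Edmonds, Nikolov and Ullman [16] obtain a constant factor for squared error with a trusted curator and sufficiently many users. Their local-model result is non-interactive and loses logarithms. Nikolov and Tang [17] show that Gaussian noise is nearly optimal among *unbiased* mechanisms, and they compute it for linear images of cubes. Chaudhuri and Courtade [18] treat individual budgets for scalar means and histograms, using a function similar to our $\psi$. Without privacy, Juditsky and Nemirovski [19] show that linear estimators over cubes are optimal within a logarithmic factor. For linear images of cubes, Theorem 1 gives a universal constant without assuming large $N$, unbiasedness, equal budgets or non-interactivity.

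Several ingredients are borrowed. Building hard distributions from dual solutions, and replacing a mechanism's noise by Gaussian noise of matching covariance, both appear in [16]. Correlating an output with each user's score is the fingerprinting method [20], [21]. It is closely related to the van Trees inequality [22], which is applied to private distributed estimation in [23], [24]. The norm $\|\cdot\|_\star$ and the rounding of Gaussians into a cube come from semidefinite relaxation [25]. Lemma 2(b) rests on a known contraction inequality [26], and our algorithm uses least-squares TD(λ) [27]. The new step is a two-level prior under which the average Jacobian of any private protocol yields an almost equally good linear mechanism.

## 3 Problem Formulation

All agents observe a finite Markov chain $(s_t)$ with transition matrix $P$ and an arbitrary initial state. Let $\mathcal T$ be the set of the $m$ transitions $e=(s,s')$ with $P(s,s')>0$, and let $e_t=(s_t,s_{t+1})$. Worker $i$ has a cost function $x^i\in\mathcal C:=[-1,1]^{\mathcal T}$ and a weight $c^i>0$, where $\sum_ic^i=1$. Costs bounded by $R$ instead of 1 multiply all errors by $R$.

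**Assumption 1.** *Given the trajectory, the costs $r^i_t\in[-1,1]$ are independent, with means $x^i(e_t)$.*

**Assumption 2.** *The chain is irreducible and aperiodic, with stationary law $\pi$. Any two rows of $P^\tau$ are within total variation distance $1/2$, where $\tau\ge1$.*

**Assumption 3.** *The rows $\phi(s)^\top$ of the feature matrix $\Phi$ lie in the unit ball of $\mathbb R^K$. With $D=\operatorname{diag}(\pi)$, we have $Q:=\Phi^\top D\Phi\succeq\omega I$ for some $\omega>0$.*

Fix $\gamma\in(0,1)$ and $\lambda\in[0,1]$, and put $\beta=\gamma\lambda$. Define $(\mathsf Px)(s)=\sum_{s'}P(s,s')x(s,s')$ and
$$A=\Phi^\top D(I-\beta P)^{-1}(I-\gamma P)\Phi,\quad Z=\Phi^\top D(I-\beta P)^{-1}\mathsf P,\quad M=Q^{1/2}A^{-1}Z.$$
The TD(λ) solution studied in [1] is $\theta^*=A^{-1}Z\bar x$, where $\bar x=\sum_ic^ix^i$. Thus
$$Q^{1/2}\theta^*=\sum_ic^iMx^i.\tag{1}$$
The *error* of an estimate $\theta$ is $(\mathbb E\|\theta-\theta^*\|_Q^2)^{1/2}$, where $\|\theta\|_Q^2=\theta^\top Q\theta$. This is the root-mean-square error of the value function under $\pi$. Unmarked norms are Euclidean or operator norms.

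The workers are partitioned into groups, and $g(i)$ is the group of worker $i$. Each group trusts an aggregator with its costs. A single group gives the trusted master of [1], and $N$ groups give local privacy.

A *protocol* posts a bounded number of public messages per step. Each message is computed from the public history and from the data and private coins of one group, and the public history determines who speaks. The *transcript* $\Pi$ consists of the trajectory, the public coins and the messages. Estimates are functions of $\Pi$.

**Definition 1** ([5]). *A protocol is private with budgets $\rho_i\in(0,1]$ if the following holds for every trajectory and all cost streams. When the stream of worker $i$ is replaced by any other stream in $[-1,1]$, the Rényi divergence of order $\alpha$ between the two laws of $\Pi$ is at most $\alpha\rho_i$, for all $\alpha>1$.*

Equivalently, the moments accountant of order $k$ is at most $\rho_ik(k+1)$ for all real $k>0$. We define $(\epsilon_i,\delta)$-privacy with the same neighboring relation.

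## 4 Limits of Private Federated TD(λ)

### 4.1 The Optimal Error

We solve a problem slightly more general than (1). Let $\mathbf M=[M^1\ \cdots\ M^N]$ have arbitrary $K\times m$ blocks, and let the target be $F=\sum_iM^ix^i$. For each $e$, worker $i$ holds $n_e\ge0$ samples in $[-1,1]$ with mean $x^i_e$, all independent. We write $\mathbf n=\infty$ when worker $i$ holds $x^i$ itself. Privacy protects all of a worker's data. Let $\mathrm{Opt}_{\mathbf n}(\mathbf M)$ be the infimum, over private protocols, of the worst-case root-mean-square error in estimating $F$.

Define the norm
$$\|B\|_\star=\max\{(\operatorname{tr}BGB^\top)^{1/2}:G\succeq0,\ G_{ee}\le1\text{ for all }e\}.$$
The maximum is attained at a correlation matrix, that is, one with unit diagonal. If the columns of $Y$ have norm at most 1, then $\|BY^\top\|_F\le\|B\|_\star$. In particular, $\|Bx\|\le\|B\|_\star$ on the cube.

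Write $\mathbf L=[L^1\ \cdots\ L^N]$, let $L^i_e$ be column $e$ of $L^i$, and set
$$\begin{aligned}V_{\mathbf n}(\mathbf M)^2=\min\ \ &\|\mathbf M-\mathbf L\|_\star^2+\sum_{i,e}\frac{\|L^i_e\|^2}{n_e}+\sum_g\|W_g\|_F^2\\ \text{subject to}\ \ &L^i=W_{g(i)}C^i,\qquad\|C^i\|_\star^2\le\rho_i/2.\end{aligned}\tag{2}$$
When $n_e=0$, we require $L^i_e=0$ and omit the term. When $\mathbf n=\infty$, the middle sum is absent. The inner dimension of $W_gC^i$ is free, but polar decomposition reduces it to $K$, so the minimum exists.

Semidefinite duality gives $\|C\|_\star^2=\min\{\sum_ew_e:C^\top C\preceq\operatorname{diag}(w)\}$. By Schur complements, (2) is therefore a semidefinite program of polynomial size in the variables $\mathbf L$ and $W_gW_g^\top$.

**Theorem 1.** *For every $\mathbf M$, every $\mathbf n$, every partition and all budgets $\rho_i\in(0,1]$,*
$$V_{\mathbf n}(\mathbf M)/7\le\mathrm{Opt}_{\mathbf n}(\mathbf M)\le V_{\mathbf n}(\mathbf M).$$
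*The lower bound also holds for $(\epsilon_i,\delta)$-private protocols, with $\rho_i=\epsilon_i^2$, provided that*
$$400\,\delta\,(K+\ln(1/\delta))\le\min_i\epsilon_i^2.\tag{3}$$

For a single matrix $B$, write $V(B)=V_\infty([c^1B\ \cdots\ c^NB])$, and put $V=V(M)$.

**Corollary 1.** *Under Assumptions 1–3, the following hold.*

1. *At every time, every private protocol has worst-case error at least $V/7$. This is so even if it knows $P$ and the costs are deterministic.*
2. *Fix a trajectory up to time $t$, with transition counts $\mathbf n$. Among private protocols that know $P$, the optimal worst-case error given this trajectory lies between $1/7$ and $1$ times $V_{\mathbf n}([c^1M\ \cdots\ c^NM])$.*

**Proof.** Item 2 is Theorem 1 applied to (1). For item 1, workers holding $x^i$ can simulate the protocol with $r^i_t=x^i(e_t)$, drawing the trajectory from public coins. Apply Theorem 1 with $\mathbf n=\infty$. □

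**Remark 1.** In [1], utility loss is the distance to the non-private iterate. On a fixed trajectory, that iterate is an affine function of the cost streams. Theorem 1 with $m=t$ and $\mathbf n=\infty$ therefore also gives the optimal root-mean-square utility loss at time $t$ within a factor of 7. This holds for any step sizes and any quadratic loss.

**Remark 2.** Budget $\rho$ implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-privacy [5, Proposition 1.3]. Under (3), the budgets $\epsilon_i^2/(9\ln(1/\delta))$ thus give $(\epsilon_i,\delta)$-privacy. By rescaling $W_g$ and $C^i$, our optimality statements carry over to that notion with an additional factor $3\sqrt{\ln(1/\delta)}$.

### 4.2 Minimax Analysis

The lower bound rests on three lemmas. The first supplies the covariances of the prior.

**Lemma 1.** *For finite $\mathbf n$, there are correlation matrices $G$ of order $Nm$ and $G_1,\dots,G_N$ of order $m$ with the following property. Suppose that $L^i_e=0$ whenever $n_e=0$, that $\Sigma_g\succ0$, and that*
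$$\operatorname{tr}\big(\Sigma_{g(i)}^{-1}L^iG_iL^{i\top}\big)\le\rho_i/2\quad\text{for all }i.\tag{4}$$
*Then*
$$V_{\mathbf n}(\mathbf M)^2\le\|(\mathbf M-\mathbf L)G^{1/2}\|_F^2+\sum_{i,e}\frac{\|L^i_e\|^2}{n_e}+\sum_g\operatorname{tr}\Sigma_g.\tag{5}$$

**Proof.** Restrict (2) to $W_g=\Sigma_g^{1/2}\succ0$, which cannot decrease its value. Its constraints now say that (4) holds for every correlation matrix $G_i$. The matrix-fractional function in (4) is jointly convex in $(L^i,\Sigma_g)$, and $\mathbf L=0$ is strictly feasible. Slater's theorem gives multipliers $\zeta_i\ge0$ such that
$$\inf_{\mathbf L,\Sigma}\ \max_{G,G_1,\dots,G_N}\Big\{\text{right side of (5)}+\sum_i\zeta_i\big[\operatorname{tr}(\Sigma_{g(i)}^{-1}L^iG_iL^{i\top})-\rho_i/2\big]\Big\}\ge V_{\mathbf n}(\mathbf M)^2.$$
The expression is continuous, convex in $(\mathbf L,\Sigma)$, and affine in the correlation matrices, which form a compact convex set. Sion's theorem [28] exchanges the infimum and the maximum. The outer maximum is attained by upper semicontinuity, and any maximizer has the stated property. □

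**Lemma 2.** *Let $\eta\to X\to\Pi$ be a Markov chain, where $\eta$ is a standard Gaussian vector and $X$ takes finitely many values. Suppose that any two of the laws of $\Pi$ given $X$ satisfy the bound of Definition 1 with budget $\rho\le1$. Alternatively, suppose that they satisfy the $(\epsilon,\delta)$ bound, with $\rho=\epsilon^2\le1$ and (3). Then:*

*(a) $\mathbb E\|\mathbb E[O\eta\mid\Pi]\|^2\le2\rho$ for every orthogonal projection $O$ of rank at most $K$.*

*(b) $\mathbb Ey^2\le\frac72\mathbb E(y-f)^2$ for all square-integrable scalars $y(\Pi)$ and $f(\eta)$ with $\mathbb Ef=0$.*

**Proof.** (a) A law with mean $v$ has Kullback–Leibler divergence at least $\|v\|^2/2$ from the standard Gaussian. This is the Donsker–Varadhan inequality for the test function $v^\top\eta$. In the first case, pairwise divergences are at most $\rho$, by letting $\alpha\downarrow1$. Data processing and convexity then give
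$$\mathbb E\|\mathbb E[\eta\mid\Pi]\|^2\le2I(\eta;\Pi)\le2I(X;\Pi)\le2\rho.$$

In the second case, let $\mathbb E_\otimes$ denote expectation under the product of the laws of $\eta$ and $\Pi$. Let $\ell$ be the density of the joint law relative to this product, so that $\mathbb E[O\eta\mid\Pi]=\mathbb E_\eta[O\eta\,\ell]$. Write $\ell=\bar\ell+d$, where $\bar\ell$ is $\ell$ clipped to $[\mathrm e^{-\epsilon},\mathrm e^\epsilon]$. The $(\epsilon,\delta)$ inequalities pass to mixtures, so $\mathbb E_\otimes|d|\le2\delta$. Also $|d|\le\ell+1$.

Bessel's inequality, applied to $\bar\ell-\cosh\epsilon$, gives $\|\mathbb E_\eta[O\eta\,\bar\ell]\|\le\sinh\epsilon\le1.18\epsilon$. With $\chi=\|O\eta\|^2$, Cauchy–Schwarz gives $\|\mathbb E_\eta[O\eta\,d]\|^2\le2\mathbb E_\eta[\chi|d|]$. Put $\chi_0=2K+4\ln(1/\delta)$. Since $u_+\le\frac32\mathrm e^{u/4}$ and $\mathbb E\,\mathrm e^{\chi/4}\le2^{K/2}$,
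$$2\mathbb E_\otimes[\chi|d|]\le4\delta\chi_0+4\mathbb E(\chi-\chi_0)_+\le4\delta\chi_0+6\delta\le16\delta(K+\ln(1/\delta))\le(\epsilon/5)^2.$$
The claim follows because $1.18+0.2<\sqrt2$.

(b) Any two of the conditional laws are within total variation distance $\vartheta=5/7$. Indeed, the distance is at most $\sqrt{\rho/2}$ by Pinsker's inequality in the first case, and at most $1-\mathrm e^{-\epsilon}+\delta$ in the second.

The operator $h\mapsto\mathbb E[\mathbb E[h(X)\mid\Pi]\mid X]$ is self-adjoint and shrinks $\max h-\min h$ by a factor of at least $1/\vartheta$. Its eigenvalues on centered functions are therefore at most $\vartheta$. Taking $h=\mathbb E[f\mid X]$ gives $\mathbb E(\mathbb E[f\mid\Pi])^2\le\vartheta\,\mathbb Ef^2$. Hence
$$\mathbb E(y-f)^2\ge\mathbb Ey^2-2\sqrt{\vartheta\,\mathbb Ey^2\,\mathbb Ef^2}+\mathbb Ef^2\ge(1-\vartheta)\mathbb Ey^2.\qquad\square$$

The next lemma divides the error of an interactive protocol among the groups.

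**Lemma 3.** *Let the variables $Y_g$ be conditionally independent given $\xi$, and let $Y_g$ contain the data of group $g$. Let $F=F_0(\xi)+\sum_gF_g(\xi,Y_g)$ have bounded terms with $\mathbb E[F_g\mid\xi]=0$, and let $\hat F(\Pi)$ be square-integrable. Put*
$$\mathcal E=\mathbb E\|\hat F-F\|^2,\qquad\mathcal E_0=\mathbb E\|\mathbb E[\hat F-F\mid\xi]\|^2.$$
*There are functions $o_g(\Pi,\xi)$ such that $\sum_g\mathbb E\|o_g-F_g\|^2\le\mathcal E-\mathcal E_0$. Moreover, $\mathbb E[o_gf]=\mathbb E[\hat Ff]$ for every scalar $f(\xi,Y_g)\in L^2$ with $\mathbb E[f\mid\xi]=0$.*

**Proof.** Append each group's private coins to $Y_g$. Conditioning on a function of one of several independent variables preserves their independence. By induction over the messages, the $Y_g$ are independent given $(\Pi,\xi)$.

Let $\mathcal H_g$ be the closure in $L^2$ of the variables $\mathbb E[f\mid\Pi,\xi]$, with $f$ as in the statement. For $f$ and $f'$ belonging to different groups,
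$$\mathbb E\big[\mathbb E[f\mid\Pi,\xi]\,\mathbb E[f'\mid\Pi,\xi]\big]=\mathbb E[ff']=0.$$
So the spaces $\mathcal H_g$ are mutually orthogonal. They are also orthogonal to the functions of $\xi$. Let $o_g$ be the coordinatewise projection of $\hat F$ onto $\mathcal H_g$. This gives the stated identity.

Put $\tilde F_g=\mathbb E[F_g\mid\Pi,\xi]$, whose coordinates lie in $\mathcal H_g$. The residuals $F_g-\tilde F_g$ are orthogonal to each other and to all functions of $(\Pi,\xi)$. Thus
$$\begin{aligned}\mathcal E&=\mathbb E\Big\|\hat F-F_0-\sum_g\tilde F_g\Big\|^2+\sum_g\mathbb E\|F_g-\tilde F_g\|^2\\&\ge\mathcal E_0+\sum_g\big(\mathbb E\|o_g-\tilde F_g\|^2+\mathbb E\|F_g-\tilde F_g\|^2\big)=\mathcal E_0+\sum_g\mathbb E\|o_g-F_g\|^2.\qquad\square\end{aligned}$$

**Proof of Theorem 1.** *Upper bound.* Take a solution of (2). Let $\hat x^i\in\mathcal C$ be the empirical means of worker $i$, set to zero where $n_e=0$. With independent noise for each group, the aggregators post $y_g$ and the master outputs $y$, where
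$$y_g=\sum_{i\in g}C^i\hat x^i+\mathcal N(0,I),\qquad y=\sum_gW_gy_g.\tag{6}$$
Worker $i$ can move the mean of $y_{g(i)}$ by at most $2\|C^i\|_\star\le\sqrt{2\rho_i}$. The Rényi divergence between $\mathcal N(v,I)$ and $\mathcal N(v',I)$ is $\alpha\|v-v'\|^2/2$, so (6) is private. The three terms of (2) bound its squared bias, sampling variance and noise variance.

*The prior.* For the lower bound, first let $\mathbf n$ be finite. Take a private protocol with output $\hat F$ and finite worst-case error, and take $G,G_i$ from Lemma 1. Let $\xi,\eta^1,\dots,\eta^N$ be independent standard Gaussian vectors. With $b^2=15/16$, define
$$u=\tfrac14G^{1/2}\xi+b\,\big(G_i^{1/2}\eta^i\big)_{i=1}^N,\qquad x^i_e=\sin u^i_e.$$
Given these variables, the samples are independent signs with means $x^i_e$. Let $X^i$ be the samples of worker $i$. Each $u^i_e$ is standard normal, so $\kappa:=\mathbb E\cos u^i_e=\mathrm e^{-1/2}$.

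Apply Lemma 3 with $Y_g=(\eta^i,X^i)_{i\in g}$ and $F_g=\sum_{i\in g}F^i$, where $F^i=M^i(x^i-\mathbb E[x^i\mid\xi])$. The Bayes risk $\mathcal E$ is at most the squared worst-case error.

The function $\mathbb E[\hat F\mid u]$ is a trigonometric polynomial in $u$. Define
$$\mathbf L=\kappa^{-1}\,\mathbb E\,\nabla_u\mathbb E[\hat F\mid u].$$
Its columns vanish where $n_e=0$. We bound the three terms of (5) for this $\mathbf L$.

*Bias.* Gaussian integration by parts gives
$$\mathbb E[(\hat F-F)\xi^\top]=\tfrac\kappa4(\mathbf L-\mathbf M)G^{1/2},\qquad\mathbb E[\hat F\eta^{i\top}]=b\kappa L^iG_i^{1/2}.\tag{7}$$
Bessel's inequality, applied to $\mathbb E[\hat F-F\mid\xi]$, yields
$$\kappa^2\|(\mathbf M-\mathbf L)G^{1/2}\|_F^2\le16\,\mathcal E_0.\tag{8}$$

*Sampling.* Let $S^i_e$ be the derivative in $u^i_e$ of the log-likelihood of the samples, which exists almost surely. A sign with mean $\sin u$ has Fisher information $\cos^2u/(1-\sin^2u)=1$. Hence, given all the Gaussian variables, the scores $S^i_e/\sqrt{n_e}$ with $n_e>0$ are centered and orthonormal. Also $\mathbb E[(\hat F-F)S^i_e]=\kappa L^i_e$. Bessel's inequality, applied to $\hat F-F-\mathbb E[\hat F-F\mid\xi]$, yields
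$$\kappa^2\sum_{i,e}\|L^i_e\|^2/n_e\le\mathcal E-\mathcal E_0.\tag{9}$$

*Privacy.* For $\iota>0$, put
$$\Lambda_g=\tfrac72\,\mathbb E[(o_g-F_g)(o_g-F_g)^\top]+\iota I.$$
Fix $i\in g$, and let $\mathcal F_i$ be generated by $\xi$ and $(\eta^j,X^j)_{j\ne i}$. Given $\mathcal F_i$, the chain $\eta^i\to X^i\to\Pi$ satisfies the hypotheses of Lemma 2. Under this conditioning, $y^i:=o_g-F_g+F^i$ is a function of $\Pi$, and $F^i$ is a centered function of $\eta^i$. Apply Lemma 2(b) in each direction and average over $\mathcal F_i$. This gives $\mathbb E[y^iy^{i\top}]\preceq\Lambda_g$.

The vector $\eta^i$ is independent of $F_g-F^i$. Lemma 3 and (7) therefore give
$$\mathbb E[y^i\eta^{i\top}]=b\kappa L^iG_i^{1/2}.$$
Let $O$ project onto the row space of this matrix, which has rank at most $K$, and put $w=\mathbb E[O\eta^i\mid\Pi,\mathcal F_i]$. The matrix then equals $\mathbb E[y^iw^\top]$. For each coordinate $w_k$, Cauchy–Schwarz gives $\|\Lambda_g^{-1/2}\mathbb E[y^iw_k]\|^2\le\mathbb Ew_k^2$. Summing over $k$ and using Lemma 2(a),
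$$b^2\kappa^2\operatorname{tr}(\Lambda_g^{-1}L^iG_iL^{i\top})\le2\rho_i.$$
So (4) holds with $\Sigma_g=4\Lambda_g/(b^2\kappa^2)$.

*Conclusion.* Insert (8), (9) and the inequality of Lemma 3 into (5), and let $\iota\to0$. Since $1+14/b^2<16$,
$$\kappa^2V_{\mathbf n}(\mathbf M)^2\le16\,\mathcal E_0+(1+14/b^2)(\mathcal E-\mathcal E_0)\le16\,\mathcal E.$$
The claim follows from $16\mathrm e<49$.

Finally, take a protocol for $\mathbf n=\infty$ and run it on empirical means of $k$ samples per coordinate. This preserves privacy and increases the error by at most $\|\mathbf M\|_F/\sqrt k$. Since $V_{\mathbf n}\ge V_\infty$, letting $k\to\infty$ proves the remaining case. □

## 5 Differentially Private Federated TD(λ)

### 5.1 The Algorithm

When $P$ is unknown, the public trajectory provides an estimate of $M$ at no privacy cost. Write $\phi_t=\phi(s_t)$, and let $z_t=\sum_{k=0}^t\beta^{t-k}\phi_k$ be the eligibility trace. Let $\mathbf 1_e$ be the unit vector of transition $e$. At time $n$, define
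$$\hat Q=\frac1n\sum_{t<n}\phi_t\phi_t^\top,\qquad\hat Z=\frac1n\sum_{t<n}z_t\mathbf 1_{e_t}^\top,\qquad\hat A=\frac1n\sum_{t<n}z_t\phi_t^\top-\frac\gamma n\sum_{t<n-1}z_t\phi_{t+1}^\top.$$
Only the columns of observed transitions need to be stored.

**Algorithm 1.** Private Federated Least-Squares TD(λ)

*Parameters:* the bound $\omega$ and a power of two $T$.

At each time $n=1,2,4,\dots,T$:

1. If $\hat Q\not\succeq\omega I/2$, set the estimate to zero and skip steps 2–4.
2. Compute $\hat M=\hat Q^{1/2}\hat A^{-1}\hat Z$. Solve the program defining $V(\hat M)$, with budgets $n\rho_i/(2T)$.
3. Each worker computes its average cost $\hat x^i_e$ on every observed transition. The aggregators post the messages (6).
4. The master broadcasts the estimate $\hat Q^{-1/2}y$.

For every $t\ge1$, let $\theta_t$ be the most recent estimate.

### 5.2 Privacy and Utility Analysis

Define
$$\psi(d)^2=\min_{h_g\ge0}\Big\{\Big(\sum_i\big(c^i-h_{g(i)}\sqrt{\rho_i/2}\big)_+\Big)^2+d\sum_gh_g^2\Big\},$$
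$$\nu_n=5\sqrt{\frac{\tau+1/(1-\beta)}n},\qquad\Delta_n=\frac{\nu_n}{(1-\gamma)\omega}.$$
Note that $0<\psi(d)\le1$.

**Theorem 2.** *Algorithm 1 is private with budgets $\rho_i$. Under Assumptions 1–3, the following hold for all cost functions.*

1. *Let $n$ be the largest power of two not exceeding $\min\{t,T\}$. Then*
$$\big(\mathbb E\|\theta_t-\theta^*\|_Q^2\big)^{1/2}\le\sqrt{\frac{2T}n}\,U_n+\frac{13\Delta_n}{1-\gamma},\qquad U_n=\min\Big\{(1+7\sqrt m\,\Delta_n)V,\ \frac{\psi(K)}{1-\gamma}\Big\}.$$
*For $\lambda=0$, the bound also holds with $U_n=7\big(1+9\Delta_n\sqrt{\log_2(2n)}\big)V$.*
2. *Suppose that*
$$90\Delta_T\le\min\{m^{-1/2},\ (1-\gamma)\sqrt\omega\,\psi(1)\}.\tag{10}$$
*Then the error is at most $2V$ for all $t\ge T$. This is at most 14 times the worst-case error of any private protocol at any time.*
3. *If $\lambda=0$ and (10) holds with $m$ replaced by $\log_2(2T)$, then the error is at most $12V$ for all $t\ge T$.*

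**Remark 3.** Each aggregator posts at most $1+\log_2T$ vectors in $\mathbb R^K$. Unlike in [1], the bound at time $T$ does not grow with $T$. The algorithm stops updating at $T$, and Corollary 1 shows that under (10) further messages could gain only a constant factor.

We prepare the proof with three lemmas, on the function $V$, the TD operator and the sampling error.

**Lemma 4.** *(a) We have $V(EB)\le\|E\|V(B)$ and $V(B+B')\le V(B)+V(B')$. Zero columns do not affect $V$. Multiplying the budgets by $w\le1$ multiplies $V$ by at most $w^{-1/2}$.*

*(b) Let $B=W\operatorname{diag}(\sqrt p)$ for a probability vector $p$, with $\|W\|\le\alpha$ and $\|W\|_F\le\alpha\sqrt d$. Then $V(B)\le\alpha\psi(d)$.*

*(c) Let $BY^\top=\alpha I_d/\sqrt d$, where $\alpha>0$ and the columns of $Y$ have norm at most 1. Then $V(B)\ge\alpha\psi(d)$.*

**Proof.** (a) For the first claim, replace $W_g$ by $EW_g$. For the second, take $0<r<1$. Concatenate $W_g/\sqrt r$ with $W_g'/\sqrt{1-r}$, and stack $\sqrt r\,C^i$ on $\sqrt{1-r}\,C'^i$. This is feasible and gives $V(B+B')^2\le V(B)^2/r+V(B')^2/(1-r)$. Now optimize over $r$. For the third, delete or pad the corresponding columns of $C^i$. For the last, use $W_g/\sqrt w$ and $\sqrt w\,C^i$.

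(b) We have $\|\operatorname{diag}(\sqrt p)\|_\star=1$, so $\|B\|_\star\le\alpha$. Take $W_g=h_gW$ and $C^i=\min\{c^i/h_{g(i)},\sqrt{\rho_i/2}\}\operatorname{diag}(\sqrt p)$. Bound the bias by the triangle inequality over the $N$ blocks.

(c) By homogeneity, take $\alpha=1$. For a feasible point, put $h_g=\|W_g\|_F/\sqrt d$ and $l^i=\operatorname{tr}(L^iY^\top)/\sqrt d$. Then $l^i\le h_{g(i)}\|C^iY^\top\|_F\le h_{g(i)}\sqrt{\rho_i/2}$. Test the bias against the block matrix that equals $Y$ where $c^i>l^i$ and is zero elsewhere. The $\star$-norm of the bias is then at least
$$\Big\|\sum_{i:c^i>l^i}(c^iB-L^i)Y^\top\Big\|_F\ge\sum_i(c^i-l^i)_+.$$
The objective is therefore at least $\psi(d)^2$. □

**Lemma 5.** *Put $a=(1-\gamma)/(1-\beta)$ and $p_{(s,s')}=\pi(s)P(s,s')$.*

*(a) We have $\|Q^{1/2}A^{-1}Q^{1/2}\|\le1/a$, and $M=W\operatorname{diag}(\sqrt p)$ with $\|W\|\le1/(1-\gamma)$. When $\hat Q\succ0$, the same holds for $\hat Q,\hat A,\hat M$, with the empirical transition frequencies in place of $p$.*

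*(b) The set $M\mathcal C$ contains the centered ball of radius $\sqrt\omega/2$, and $V\ge\sqrt\omega\,\psi(1)/2$.*

**Proof.** (a) We use the contraction argument of [3]. Let $J$ be an operator of norm at most $\mu\le1$ on an inner product space. The identity $(I-\beta J)^{-1}(I-\gamma J)=I-(\gamma-\beta)J(I-\beta J)^{-1}$ gives
$$\langle v,(I-\beta J)^{-1}(I-\gamma J)v\rangle\ge\frac{1-\gamma\mu}{1-\beta\mu}\|v\|^2,\qquad\|(I-\beta J)^{-1}\|\le\frac1{1-\beta\mu}.\tag{11}$$
Take $J=P$ on $L^2(\pi)$ and $\mu=1$. Then $\theta^\top A\theta\ge a\|\theta\|_Q^2$, so $A$ is invertible and the first bound holds. The maps $\mathsf P:L^2(p)\to L^2(\pi)$ and $Q^{-1/2}\Phi^\top D:L^2(\pi)\to\mathbb R^K$ are contractions, which gives the second bound.

For the empirical version, let $\Psi$ have rows $\phi_0^\top,\dots,\phi_{n-1}^\top$. Let $J$ be the shift on $\mathbb R^n$, with $(Jv)_t=v_{t+1}$ and $(Jv)_{n-1}=0$. Then
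$$\hat A=\tfrac1n\Psi^\top(I-\beta J)^{-1}(I-\gamma J)\Psi,\qquad\hat Zx=\tfrac1n\Psi^\top(I-\beta J)^{-1}(x(e_t))_{t<n},$$
and the same argument applies.

(b) If $\|\theta\|_Q\le\sqrt\omega/2$, then $x(s,s')=(\phi(s)-\gamma\phi(s'))^\top\theta$ lies in $\mathcal C$, and $Mx=Q^{1/2}\theta$. Choose a unit vector $v$ and $x\in\mathcal C$ with $Mx=\sqrt\omega\,v/2$. Lemma 4(a), and Lemma 4(c) with $Y=x^\top$, give $V\ge V(v^\top M)\ge\sqrt\omega\,\psi(1)/2$. □

**Lemma 6.** *The $L^2$ norm of $\|\hat Q-Q\|$ is at most $\nu_n$, and that of $\|\hat A-A\|$ is at most $2\nu_n/(1-\beta)$. Those of $\|\hat Z-Z\|_F$ and $\|(\hat Z-Z)\bar x\|$ are at most $\nu_n/(1-\beta)$.*

**Proof.** Let $h_t=h(s_{t-k},\dots,s_t)$ take values in a Euclidean unit ball, with stationary mean $\bar h$. For $t'\ge t+k$, Assumption 2 gives
$$\|\mathbb E[h_{t'}-\bar h\mid s_0,\dots,s_t]\|\le2\cdot2^{-\lfloor(t'-t-k)/\tau\rfloor}.$$
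Hence $\sum_{t'\ge t}|\mathbb E\langle h_t-\bar h,h_{t'}-\bar h\rangle|\le4k+8\tau$. For a sum with between $n-k$ and $n$ terms, it follows that
$$\Big\|\frac1n\sum_th_t-\bar h\Big\|_{L^2}\le\sqrt{\frac{8k+16\tau}n}+\frac{\min\{k,n\}}n\le5\sqrt{\frac{k+\tau}n}.$$
The case $k=0$ handles $\hat Q$. Expanding $z_t$ writes $\hat Z$, $\hat Z\bar x$ and each of the two sums in $\hat A$ as a series of such averages, with coefficients $\beta^j$ and $k\le j+1$. The stationary means sum to the corresponding population quantities. Jensen's inequality gives $5\sum_{j\ge0}\beta^j\sqrt{(j+1+\tau)/n}\le\nu_n/(1-\beta)$. □

**Proof of Theorem 2.** *Privacy.* Fix the trajectory and the costs. The matrices $C^i$ depend only on the trajectory, and the posted messages are independent Gaussians. Their Rényi divergences add, and the budget fractions $n/(2T)$ sum to less than 1.

*Change of norm.* Let $\theta$ be the estimate made at time $n$. Put $q=\|\hat Q-Q\|/\omega$ and $\hat x=\sum_ic^i\hat x^i$. Suppose that step 2 is reached. Given the trajectory and the costs, Lemmas 4 and 5 show that
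$$\|y-\hat M\hat x\|_{L^2}\le\min\big\{\sqrt{2T/n}\,V(\hat M),\ 1/(1-\gamma)\big\}.\tag{12}$$
The conditional $L^2$ norm of $\|\theta\|_{\hat Q}=\|y\|$ is therefore at most $2/(1-\gamma)$. Moreover $Q\preceq(1+2q)\hat Q$, so $\|\cdot\|_Q\le(1+q)\|\cdot\|_{\hat Q}$. Lemma 5 also gives $\|\theta^*\|_Q\le1/(1-\gamma)$.

If $q>1/2$, the conditional error is thus at most $(3+2q)/(1-\gamma)\le8q/(1-\gamma)$. This bound also holds when $\theta=0$.

On the event $\mathcal A=\{q\le1/2\}$, step 2 is reached and $\hat Q\preceq(1+q)Q$. The conditional $L^2$ norm of $\|\theta-\theta^*\|_{\hat Q}$ is then at most $4/(1-\gamma)$. Combining the two cases with Lemma 6,
$$\big\|\,\|\theta-\theta^*\|_Q\big\|_{L^2}\le\big\|\mathbf 1_{\mathcal A}(y-\hat Q^{1/2}\theta^*)\big\|_{L^2}+8\Delta_n.\tag{13}$$
All remaining $L^2$ norms are restricted to $\mathcal A$. On this event, $\Gamma:=\hat Q^{1/2}\hat A^{-1}$ has norm at most $\sqrt{2/\omega}/a$.

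*Sampling error.* Since $Z\bar x=A\theta^*$,
$$y-\hat Q^{1/2}\theta^*=(y-\hat M\hat x)+\hat M(\hat x-\bar x)+\Gamma\big[(\hat Z-Z)\bar x-(\hat A-A)\theta^*\big].$$
Given the trajectory, the second term has mean square at most
$$\sum_{e:n_e>0}\frac{\|\hat M_e\|^2}{n_e}\le\frac K{(1-\gamma)^2n}\le\frac{\Delta_n^2}{25},$$
by Lemma 5 and $K\omega\le\operatorname{tr}Q\le1$. By Lemma 6 and $\|\theta^*\|\le1/((1-\gamma)\sqrt\omega)$, the third term has $L^2$ norm at most $3\sqrt2\,\Delta_n/(1-\gamma)$. Since $8+1/5+3\sqrt2<13$, item 1 follows from (12) and (13) once we show that $\|V(\hat M)\|_{L^2}\le U_n$.

*Stability of $V$.* Lemmas 4(b) and 5(a) give $V(\hat M)\le\psi(K)/(1-\gamma)$. Next write
$$\hat M=EM+\Gamma(\hat Z-Z),\qquad E=\Gamma AQ^{-1/2}=\hat Q^{1/2}Q^{-1/2}+\Gamma(A-\hat A)Q^{-1/2}.$$
By Lemma 6, the $L^2$ norm of $\|E\|$ is at most $1+\Delta_n/2+2\sqrt2\,\Delta_n\le1+4\Delta_n$. That of $\|\Gamma(\hat Z-Z)\|_F$ is at most $\sqrt{2\omega}\,\Delta_n$. For every $K\times m$ matrix $B$, Lemma 4(b) with uniform $p$ and Lemma 5(b) give
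$$V(B)\le\sqrt m\,\psi(1)\|B\|_F\le2\sqrt{m/\omega}\,V\|B\|_F.$$
Lemma 4(a) now yields $\|V(\hat M)\|_{L^2}\le(1+7\sqrt m\,\Delta_n)V$.

*The case $\lambda=0$.* Define
$$H=\sup_{\|v\|\le1}\Big|\frac1n\sum_{t<n}|v^\top\phi_t|-\mathbb E_\pi|v^\top\phi|\Big|.$$
The two averages are the support functions of the convex sets $\hat Z\mathcal C$ and $Z\mathcal C$. Every point of $\hat Z\mathcal C$ is therefore within distance $H$ of $Z\mathcal C$. Multiply by $\Gamma$ and use Lemma 5(b) to obtain
$$\hat M\mathcal C\subseteq EM\mathcal C+\alpha M\mathcal C,\qquad\alpha=\frac{2\sqrt2\,H}{(1-\gamma)\omega}.$$
A worker can thus convert any input for $\hat M$ into an input for $[EM\ \ \alpha M]$ with the same image. The optimal error for $\hat M$ is then at most that for $[EM\ \ \alpha M]$. Both sides of Theorem 1, together with Lemma 4(a), give $V(\hat M)\le7(\|E\|+\alpha)V$.

To bound $H$, split the times into residue classes modulo $l=2\tau\log_2(2n)$. Remove the first element of a class. By Assumption 2, its remaining states can be coupled with independent draws from $\pi$, with failure probability at most $1/n$.

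For $k$ independent draws, symmetrization and the contraction principle [29, Lemma 6.3 and Theorem 4.12] each cost a factor of 2. They bound the $L^2$ norm of the unnormalized supremum by $4\|\sum_t\sigma_t\phi_t\|_{L^2}\le4\sqrt k$, where the $\sigma_t$ are independent signs. A class of size $k$ hence contributes at most $1+k/\sqrt n+4\sqrt k$. Summing over the nonempty classes gives $\|H\|_{L^2}\le6\sqrt{l/n}$. Therefore $\|\alpha\|_{L^2}\le5\Delta_n\sqrt{\log_2(2n)}$, which completes item 1.

*Items 2 and 3.* Take $n=T$. Condition (10) and Lemma 5(b) give $13\Delta_T/(1-\gamma)\le0.29V$. The error is at most $(\sqrt2\cdot97/90+0.29)V<2V$ in item 2, and at most $(7.7\sqrt2+0.29)V<12V$ in item 3. The factor 14 follows from Corollary 1. □

## 6 Performance Evaluation

We evaluate $V$ analytically. Fix $\gamma$, $\lambda$, the weights, the budgets and the groups.

**Theorem 3.** *Let $K\ge2$ and $0\le\mu<1$. Consider all instances with $K$ features in which $P$ has norm at most $\mu$ on the mean-zero functions of $L^2(\pi)$. Over these instances,*
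$$\max\Big\{\frac{\psi(1)}{1-\gamma},\frac{\psi(K)}{1-\gamma\mu}\Big\}\le\sup V\le\frac{\psi(1)}{1-\gamma}+\frac{\psi(K)}{1-\gamma\mu}.$$

**Proof.** For any $x$, the function $v=\Phi A^{-1}Zx$ satisfies
$$\langle v,(I-\beta P)^{-1}(I-\gamma P)v\rangle_\pi=\langle v,(I-\beta P)^{-1}\mathsf Px\rangle_\pi.$$
The operator $P$ preserves both the constants and the mean-zero functions. If $v$ has mean zero, (11) therefore gives $\|Mx\|=\|v\|_{L^2(\pi)}\le\|x\|_{L^2(p)}/(1-\gamma\mu)$. Having mean zero is one linear condition on $x$. Hence the matrix $W$ of Lemma 5 has second singular value at most $1/(1-\gamma\mu)$. Split off its leading singular component, and apply Lemma 4(a) and (b) to the two parts. This gives the upper bound.

For the lower bound, take $K$ states, $\Phi=I$ and $P=\mu I+(1-\mu)\mathbf 1\mathbf 1^\top/K$. Then $M=K^{-1/2}(I-\gamma P)^{-1}\mathsf P$. Let column $(s,s')$ of $Y$ be the $s$th unit vector, so that $\mathsf PY^\top=I$. We have
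$$(I-\gamma P)MY^\top=I/\sqrt K,\qquad\|I-\gamma P\|=1-\gamma\mu,\qquad K^{-1/2}\mathbf 1^\top M\mathbf 1=\frac1{1-\gamma}.$$
Lemma 4(a) and (c), with $d=K$ and $d=1$, give the two lower bounds. □

*Effect of Trust.* Take equal weights, a common budget $\rho$ and $k$ groups of equal size. By convexity and symmetry, the $h_g$ may be taken equal, and
$$\psi(d)^2=\frac{2dk}{2dk+N^2\rho}.$$
The case $k=1$ gives the rate in Section 1. Local privacy replaces $N^2$ by $N$.

*Effect of Noise Shape.* Take $k=1$ in the example from the proof. A single release with isotropic Gaussian noise, calibrated to the sensitivity, has mean squared error $2K/(N^2\rho(1-\gamma)^2)$. This exceeds the optimum by a factor of order at least $\min\{K,(1-\gamma\mu)^2/(1-\gamma)^2\}$. Removing the factor $T$ from the noise in [1] would therefore not suffice to reach the optimum.

## 7 Conclusion

One semidefinite program determines the optimal error of private federated TD(λ) on every instance, within a factor of 7. A model-free algorithm attains the optimum within a factor of 14.

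Several questions remain. We do not claim that the transient term in Theorem 2 is optimal, and for $\lambda>0$ the time in (10) depends on the number of transitions. The algorithm solves semidefinite programs and is tuned using bounds on $\tau$ and $\omega$. Under $(\epsilon,\delta)$-privacy, a gap of order $\sqrt{\ln(1/\delta)}$ remains, and budgets above 1 are not covered.

## References

[1] Y. Zeng, Y. Lin, Y. Yang, and J. Liu, "Differentially private federated temporal difference learning," *IEEE Trans. Parallel Distrib. Syst.*, 2022, doi:10.1109/TPDS.2021.3133898.

[2] R. Sutton, "Learning to predict by the methods of temporal differences," *Mach. Learn.*, vol. 3, 1988.

[3] J. N. Tsitsiklis and B. Van Roy, "An analysis of temporal-difference learning with function approximation," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[4] M. Abadi *et al.*, "Deep learning with differential privacy," in *Proc. ACM CCS*, 2016.

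[5] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," in *Proc. TCC*, 2016.

[6] T. Doan, S. Maguluri, and J. Romberg, "Finite-time performance of distributed temporal-difference learning with linear function approximation," *SIAM J. Math. Data Sci.*, vol. 3, 2021.

[7] W. Mou, A. Pananjady, M. J. Wainwright, and P. L. Bartlett, "Optimal and instance-dependent guarantees for Markovian linear stochastic approximation," arXiv:2112.12770.

[8] P. Mangold *et al.*, "SCAFFLSA: Taming heterogeneity in federated linear stochastic approximation and TD learning," arXiv:2402.04114.

[9] S. Labbi, P. Mangold, and E. Moulines, "Best of both worlds in federated LSA: Speedup when possible, personalization always," arXiv:2610.11555.

[10] B. Balle, M. Gomrokchi, and D. Precup, "Differentially private policy evaluation," in *Proc. ICML*, 2016.

[11] C. Zhao *et al.*, "Differentially private temporal difference learning with stochastic nonconvex-strongly-concave optimization," arXiv:2201.10447.

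[12] B. Wang and N. Hegde, "Privacy-preserving Q-learning with functional noise in continuous spaces," in *Proc. NeurIPS*, 2019.

[13] A. Benvenuti *et al.*, "Differentially private reward functions in policy synthesis for Markov decision processes," arXiv:2309.12476.

[14] A. Nikolov, K. Talwar, and L. Zhang, "The geometry of differential privacy: The sparse and approximate cases," in *Proc. STOC*, 2013.

[15] J. Błasiok, M. Bun, A. Nikolov, and T. Steinke, "Towards instance-optimal private query release," in *Proc. SODA*, 2019.

[16] A. Edmonds, A. Nikolov, and J. Ullman, "The power of factorization mechanisms in local and central differential privacy," in *Proc. STOC*, 2020.

[17] A. Nikolov and H. Tang, "General Gaussian noise mechanisms and their optimality for unbiased mean estimation," arXiv:2301.13850.

[18] S. Chaudhuri and T. A. Courtade, "Private estimation when data and privacy demands are correlated," in *Proc. FORC*, 2025.

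[19] A. Juditsky and A. Nemirovski, "Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss," *Ann. Statist.*, vol. 46, 2018.

[20] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," in *Proc. STOC*, 2014.

[21] T. T. Cai, Y. Wang, and L. Zhang, "The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy," *Ann. Statist.*, vol. 49, 2021.

[22] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[23] L. P. Barnes, W.-N. Chen, and A. Özgür, "Fisher information under local differential privacy," *IEEE J. Sel. Areas Inf. Theory*, vol. 1, 2020.

[24] A. Auddy, X. Peng, and S. Paul, "Statistical limits and efficient algorithms for differentially private federated learning," arXiv:2605.18656.

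[25] Y. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.*, vol. 9, 1998.

[26] J. E. Cohen *et al.*, "Relative entropy under mappings by stochastic matrices," *Linear Algebra Appl.*, vol. 179, 1993.

[27] J. A. Boyan, "Technical update: Least-squares temporal difference learning," *Mach. Learn.*, vol. 49, 2002.

[28] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

[29] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.
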